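# Minimal External Information for ODE Models with Time-Varying Parameters: an Exact Rule for Prescribed Measurements and a Linear Inapproximability Gap for Designed Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

An unidentifiable ODE model with time-varying parameters needs more data. These can come from *sensors*, which record a quantity continuously, or from *single measurements*, taken at one instant. Martinelli asked for an automatic way to find the minimum, and treated models with one symmetry. We answer this question for analytic models and for local identifiability near regular trajectories.

If the measurable quantities come from a finite list, linear inequalities describe all the sufficient schedules of single measurements, and a greedy rule finds a cheapest one. Suppose instead that sensors may be arbitrary smooth functions of time, the state and finitely many derivatives of the parameters. Then a rank deficiency $\delta$ governs the problem. With fewer than $\delta$ sensors no finite number of measurements suffices, and with $\delta+1$ none is needed. With exactly $\delta$, the number needed lies between $0$ and the state dimension $n$.

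Our main theorem is that this number cannot even be approximated. For an absolute constant $c>0$, no algorithm separates the models that need no measurement from those that need at least $cn$. This holds already for quadratic models with integer coefficients, no outputs, and a fixed number of time-varying parameters. The proof rests on a lower bound for the flatness defect that is linear in $n$ and valid for sensors of every differential order.

## Highlights

1. A necessary and sufficient condition for a schedule of single measurements to give local identifiability, with any number of unobservable directions.
2. A procedure that returns a cheapest schedule without integrating any symmetry.
3. The trade-off between designed sensors and single measurements, reduced to one integer.
4. A proof that no algorithm approximates this integer to within a certain fixed fraction of the state dimension.

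# 1. Introduction

An identifiability analysis tells us whether the outputs of a model determine its state and parameters. For time-varying parameters, Martinelli [1, 2] developed such an analysis and found that widely used HIV, Covid-19 and toggle switch models fail it. The experimenter must then decide what else to measure.

Section 5.2 of [1] asks for the minimal external information that restores observability and identifiability, and for a method that finds it for every system. It answers the question when there is one symmetry and its flow can be integrated, and leaves the general case open.

Related work has the following limitations.

- Minimal output sets [3, 4] and counts of generic experiments or sampling times [5, 6] concern constant parameters. Single measurements of hidden states are still analysed model by model [7].
- For a model without outputs, the best choice of sensors is a classical problem of control theory. The number of hidden states that remain is the *defect* of Fliess, Lévine, Martin and Rouchon [8], and defect zero is *flatness*. For one input the problem is well understood [9]. For several inputs, the ruled manifold criterion [10–12] can show that the defect is positive, but not that it is large. The recognized difficulty is that the sensors may involve derivatives of arbitrarily high order [13, 14].

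This paper makes three contributions.

1. For quantities taken from a given list, it provides the automatic answer requested in [1] (Theorem 3.1 and Algorithm 1).
2. For designed sensors, it reduces the problem to one integer $\mathcal N(\delta)\le n$ (Theorem 4.1).
3. It proves that no algorithm separates $\mathcal N(\delta)=0$ from $\mathcal N(\delta)\ge cn$ (Theorem 4.2). Up to the constant $c$, this is the largest possible gap.

The first two contributions apply classical tools: dynamic extension [15], Rado's theorem [16], the greedy algorithm [17] and the cyclic vector argument [18]. The third is the main result. Separating zero from nonzero is the flatness problem, whereas a gap requires showing that *every* choice of sensors leaves *many* states hidden. Theorem 4.4 does this by turning second variations of different orders into different hidden states.

That proof uses Hilbert's idea of examining top-order derivatives [10], the infinitesimal Brunovský form [19] and minimal polynomial bases [20]. The arithmetic part adapts Denef's use of elliptic curves over real function fields [21].

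Section 2 gives the definitions and a case study. Sections 3 and 4 treat prescribed measurements and designed sensors. Section 5 returns to two models of [1], and Section 6 concludes. The two longer proofs are in the appendices.

# 2. Basic definitions and operations

## 2.1 System characterization

We consider
$$\dot x=g^0(x,t)+\sum_{j=1}^{m_w}g^j(x,t)\,w_j,\qquad y=h(x,t),\tag{2.1}$$
with $x\in\mathbb R^n$ and data analytic on a connected open set. The $w_j$ are the time-varying parameters, and constant parameters are components of $x$. We study one experiment, so known inputs are absorbed in the dependence on $t$. The list $h$ may be empty.

Let $\mathcal J$ be the space with coordinates $t,x,w,\dot w,\ddot w,\dots$, and let $D$ be the time derivative along (2.1). A *function* on an open subset of $\mathcal J$ is smooth and depends on finitely many coordinates. Its *derivatives* are its images under $D^k$, $k\ge0$. Functions are *independent* if their differentials and $dt$ are linearly independent. To *shrink* is to pass to a nonempty open subset.

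## 2.2 Normal form

**Lemma 2.1.** Let $y$ be a finite list of functions. After shrinking, there are coordinates consisting of $t$, finite tuples $\chi,\xi$, and all derivatives of two tuples $v\in\mathbb R^\rho$ and $\tilde w\in\mathbb R^{m_w-\rho}$, such that:

- the components of $\chi$ and $v$ are derivatives of components of $y$;
- every derivative of $y$ is a function of $t$, $\chi$ and the derivatives of $v$.

If $y=h(x,t)$, then $\xi$ consists of components of $x$.

*Proof.* This is dynamic extension [15]. If necessary, add derivatives of $w$ to the state $X$, so that $y$ is a function of $(t,X)$. Start with $v$ empty and $\tilde w$ equal to the input.

Suppose some $D^ky_i$ depends on a derivative of $\tilde w$, with $k$ minimal. Add derivatives of $v$ to the state until $D^{k-1}y_i$ is a function of $(t,X)$. Then $D^ky_i$ is a function of $(t,X,v,\tilde w)$ that depends on some $\tilde w_j$. After shrinking, use it as an input in place of $\tilde w_j$, and move it to $v$. This happens at most $m_w$ times.

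Now choose a longest tuple $\chi$ of derivatives of $y$ for which $\partial\chi/\partial X$ has full row rank somewhere. Shrink, and complete $\chi$ by components $\xi$ of $X$. By maximality, no derivative of $y$ depends on $\xi$. If $y=h$, all the variables added to the state are derivatives of $y$, so none of them is in $\xi$. ◀

We call these coordinates a *chart* for $y$. In a chart,
$$\operatorname{rank}\{dy,\,dDy,\dots,dD^Ny\}=\rho N+O(1).\tag{2.2}$$
The trajectories close to a given one and having the same $y$ are parametrized by the functions $\tilde w(\cdot)$ and the value $\xi(t_0)$. There are two cases.

- If $\tilde w$ is empty, they form a manifold of dimension $\dim\xi$. Measuring $\xi(t_0)$ separates them. By invariance of domain, fewer continuous scalar data cannot.
- Otherwise no finite number of such data separates them.

The *hidden dimension* of the chart is $\dim\xi$ in the first case and $\infty$ in the second.

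For analytic $y$ the charts are analytic. Moreover $\rho$ and the hidden dimension do not depend on the chart: $\rho$ is fixed by (2.2), and the hidden dimension is the generic codimension of $\operatorname{span}\{dt,dD^ky_i\}$. Both are obtained from Jacobian ranks [15]. For $y=h$ we put
$$\delta=m_w-\rho .$$
The case $\delta=0$ corresponds to the canonic systems of [1].

## 2.3 Problem statement

A *sensor* is a function appended to the outputs. A *single measurement* is the value of a function at one time. We consider two problems.

**Prescribed measurements.** Given a list of analytic functions $\lambda_1,\dots,\lambda_N$ on $\mathcal J$, determine how often each must be measured.

**Designed sensors.** Determine $\mathcal N(\ell)$, the least hidden dimension of a chart for $(h,\varphi_1,\dots,\varphi_\ell)$. The minimum is over all smooth sensors $\varphi_i$ on all open subsets of $\mathcal J$.

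Thus $\mathcal N(\ell)$ is the least number of single measurements needed when $\ell$ sensors may be added. Allowing derivatives of $w$ amounts to allowing outputs of the unknown input extensions used in [1]. When $h$ is empty, $\mathcal N(m_w)$ is the smooth local version of the defect.

## 2.4 Definition of the case study

For $z\in\mathbb R^2$, let $\Sigma^\pm$ be the model without outputs
$$z^{(K+1)}=w,\qquad \dot\eta_k=\big(z_1^{(k)}\big)^2\pm\big(z_2^{(k)}\big)^2,\quad k=1,\dots,K .$$
It has $n=3K+2$ states and $\delta=2$.

# 3. Systematic procedure for prescribed measurements

## 3.1 The sufficient schedules

Assume $\delta=0$. For $S\subseteq\{1,\dots,N\}$, let $d(S)$ be the hidden dimension when the $\lambda_i$ with $i\in S$ are appended to the outputs. Put $d=d(\emptyset)$. A *schedule* $(k_1,\dots,k_N)$ measures $\lambda_i$ at $k_i$ times.

**Theorem 3.1.** There is a dense open subset of $\mathcal J$ with the following property. Take an analytic trajectory that lies in it at time $t_0$, and a short interval $I$ around $t_0$. Let $\mathcal M$ be the manifold of nearby trajectories with the same outputs. If
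$$\sum_{i\notin S}k_i\ \ge\ d(S)\qquad\text{for every }S,\tag{3.1}$$
then, for almost every choice of times in $I$, the measurements are injective on a neighbourhood of the trajectory in $\mathcal M$. If (3.1) fails, this is so for no choice of times.

*Proof.* Take the points of charts for $h$ at which, for every $S$, the matrix $\partial(D^k\lambda_i)_{i\in S,\,k\ge0}/\partial\xi$ has its generic rank $d-d(S)$.

A measurement of $\lambda_i$ at time $t$ has differential $\omega_i(t)=\partial\lambda_i(t)/\partial\xi(t_0)$. This covector is analytic in $t$, and its derivatives at $t_0$ are the rows $\partial D^k\lambda_i/\partial\xi$. Hence the covectors $\omega_i(t)$, with $i\in S$ and $t\in I$, span a space of dimension $d-d(S)$.

Rado's theorem, in its deficiency form [16], concerns nonempty subsets $A_1,\dots,A_l$ of a $d$-dimensional vector space. It states that one can pick one vector from each and span the space if and only if
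$$\dim\operatorname{span}\bigcup_{j\in J}A_j+l-|J|\ge d\qquad\text{for every }J.$$
Apply it to $k_i$ copies of each set $\omega_i(I)$. The condition becomes (3.1). So some choice of times gives rank $d$, and by analyticity almost every choice does.

Conversely, suppose (3.1) fails for $S$. By the constant rank theorem and analyticity, the $\lambda_i$ with $i\in S$ have the same time course on a $d(S)$-dimensional submanifold of $\mathcal M$ through the trajectory. The remaining measurements number fewer than $d(S)$, so they are not injective on any open part of it. ◀

## 3.2 The systematic procedure

**Algorithm 1.** The input is the model, the list, and the costs $0\le c_1\le\dots\le c_N$ of one measurement of each quantity.

1. Compute $d_i=d(\{1,\dots,i\})$ for $i=0,\dots,N$.
2. If $d_N>0$, report that no schedule suffices.
3. Otherwise return $k_i=d_{i-1}-d_i$.

**Corollary 3.2.** Algorithm 1 returns a sufficient schedule of least cost whenever one exists. It uses exactly $d$ measurements, which is the least possible number.

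*Proof.* If $d_N>0$, then (3.1) fails for the full list. Otherwise, successively for $i=1,\dots,N$, we can choose $d_{i-1}-d_i$ times whose covectors $\omega_i(t)$ extend the independent set already chosen. This gives a basis, so the schedule is sufficient.

With $c_0=0$, any sufficient schedule satisfies
$$\sum_ic_ik_i=\sum_j(c_j-c_{j-1})\sum_{i\ge j}k_i\ \ge\ \sum_j(c_j-c_{j-1})\,d_{j-1},$$
and ours gives equality. The bound on the number of measurements is (3.1) for $S=\emptyset$. ◀

If $\delta>0$, sensors must first be chosen from the list. It suffices to run Algorithm 1 for each of the finitely many choices that bring $\delta$ to zero.

## 3.3 Illustration by the case study

Install the sensors $z_1,z_2$ on $\Sigma^\pm$. Then $\xi=\eta$ and $d=K$. Take the list $\eta_1,\dots,\eta_K$ together with $\lambda=\sum_kt^k\eta_k$. By (3.1), a schedule suffices exactly when $\lambda$ is measured at least as many times as there are unmeasured $\eta_k$. The sign $\pm$ plays no role.

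# 4. Minimal information with designed sensors

## 4.1 The trade-off

**Theorem 4.1.** For every model (2.1),
$$\mathcal N(\ell)=\infty\ \ (\ell<\delta),\qquad \mathcal N(\delta)\le n,\qquad \mathcal N(\ell)=0\ \ (\ell>\delta).$$

*Proof.* By (2.2), each sensor raises $\rho$ by at most one. This proves the first claim.

In a chart for $h$, take $\tilde w$ as sensors. The hidden dimension becomes $d=\dim\xi\le n$.

Now add the sensor $\varphi=\sum_jc_j(t)\xi_j$. Then $\partial D^k\varphi/\partial\xi_j$ equals $c_j^{(k)}(t)$ plus terms involving lower derivatives of the $c_i$. At a given point we can therefore choose these derivatives successively so that $\partial(\varphi,\dots,D^{d-1}\varphi)/\partial\xi$ is the identity. Take polynomials $c_j$ with those derivatives. Near that point, $\xi$ is a function of the recorded signals and their derivatives. ◀

## 4.2 The main result

**Theorem 4.2.** There are integers $m,C$, a nonrecursive set $\mathcal K\subset\mathbb N$, and models $\Sigma_{a,L}$ computable from $a\in\mathbb N$ and $L\ge1$, with the following properties.

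Each model is autonomous, has no outputs, and has $\delta=m_w=m$. Its drift is a polynomial of degree at most two, its other vector fields are constant, and all coefficients are integers. Its state dimension $n$ depends only on $L$, with $L\le n\le CL$. Moreover:

1. If $a\in\mathcal K$, then $\mathcal N(\delta)=0$, and this is attained by rational sensors.
2. If $a\notin\mathcal K$, then $\mathcal N(\delta)\ge L\ge n/C$.

Consequently, for every $L$, any algorithm that returns an estimate of $\mathcal N(\delta)$ on each of these models errs by at least $n/(2C)$ on some $\Sigma_{a,L}$.

In case 2, any $m$ smooth sensors, of any order and on any open set, leave an $L$-parameter family of trajectories with identical readings.

## 4.3 Quadratic models

For a polynomial matrix put $H^*(s)=H(-s)^T$. Let $H_1,\dots,H_q\in\mathbb R[s]^{m\times m}$ satisfy $H_i^*=H_i$. A vector $p\in\mathbb R[s]^m$ is *isotropic* if $p\ne0$ and $p^*H_ip=0$ for all $i$.

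Fix $R\ge K+\max_i\deg H_i$. Let $\Sigma(H,K)$ be the model without outputs
$$z^{(R+1)}=w,\qquad \dot\eta_{ik}=F_{ik}:=(D^kz)^TH_i(D)\,D^kz,\tag{4.1}$$
where $z\in\mathbb R^m$, $1\le i\le q$ and $1\le k\le K$. It has $m(R+1)+qK$ states.

**Proposition 4.3.** Suppose that $p$ is isotropic and that the $qK$ vectors $s^{2k}H_ip$ are linearly independent over $\mathbb R$. Then $\mathcal N(m)=0$ for $\Sigma(H,K)$, with rational sensors.

*Proof.* Divide $p$ by the greatest common divisor of its entries, which preserves the hypotheses. Complete it to $U=(p\,|\,U_0)\in GL_m(\mathbb R[s])$, and write $z=U(D)(\theta,\zeta)$ with $\theta$ scalar.

Since $p^*H_ip=0$, integration by parts gives
$$F_{ik}=\theta\,b_{ik}+c_{ik}+De_{ik},\qquad b_{ik}=2(-1)^kD^{2k}(p^*H_iU_0)(D)\,\zeta .$$
Here $c_{ik}$ is quadratic in the derivatives of $\zeta$, and $e_{ik}$ is quadratic in those of $z$. So $\tilde\eta=\eta-e$ satisfies $D\tilde\eta=\theta b+c$.

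Put $\nu=qK$. By hypothesis the $\nu$ entries of $b$ are linearly independent over $\mathbb R$, so their Wronskian is nonzero. Hence there is a vector $\kappa$, rational in the derivatives of $\zeta$, with $\kappa\cdot D^jb=0$ for $j<\nu-1$ and $\kappa\cdot D^{\nu-1}b=1$. Differentiation shows that $D^i\kappa\cdot D^jb$ is $0$ for $i+j<\nu-1$, and $(-1)^i$ for $i+j=\nu-1$. In particular $\kappa,\dots,D^{\nu-1}\kappa$ is a basis.

Let $\varphi=\kappa\cdot\tilde\eta$. Up to functions of the derivatives of $\zeta$,
$$D^i\varphi=D^i\kappa\cdot\tilde\eta\quad(i<\nu),\qquad D^\nu\varphi=D^\nu\kappa\cdot\tilde\eta\pm\theta .$$
The $m$ sensors $(\varphi,\zeta)$ therefore determine $\tilde\eta$ and $\theta$ rationally, and hence also $z,\eta,w$. ◀

The next theorem is the core of the paper.

**Theorem 4.4.** If there is no isotropic vector and $K\ge3mL$, then $\mathcal N(m)\ge L$ for $\Sigma(H,K)$.

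*Proof.* See Appendix A.

**Proposition 4.5.** There are a nonrecursive set $\mathcal K$ and finitely many matrices $H_i=H_i^*$, of a common size and with entries in $\mathbb Z[a,s]$, such that for $a\in\mathbb N$:

- an isotropic vector exists if and only if $a\in\mathcal K$;
- every isotropic vector has $p_1\ne0$.

*Proof.* See Appendix B.

## 4.4 Proof of Theorem 4.2

Let $H_1,\dots,H_{q-2}$ be the matrices of Proposition 4.5. Border them with a zero row and column, and call the new size $m$. Denote matrix units by $E_{bc}$. Put $H_{q-1}=E_{mm}$, $H_q=0$, $K=3mL$, and
$$\tilde H_i=H_i+s^{2Ki}(E_{1m}+E_{m1}),\qquad i=1,\dots,q .$$
Let $\Sigma_{a,L}=\Sigma(\tilde H,K)$, with $R=O(K)$ chosen independently of $a$. Then $L\le n\le CL$ for a constant $C$.

Suppose $p$ is isotropic for the $\tilde H_i$. The equation with $i=q$ gives $p^*(E_{1m}+E_{m1})p=0$. Hence $p$ is isotropic for all the $H_i$, and the equation with $i=q-1$ gives $p_m=0$. It follows that $a\in\mathcal K$. Thus Theorem 4.4 proves case 2.

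If $a\in\mathcal K$, extend an isotropic vector of Proposition 4.5 by $p_m=0$. It is isotropic for the $\tilde H_i$, and the last entry of $s^{2k}\tilde H_ip$ is $s^{2(k+Ki)}p_1$. These polynomials are nonzero and have distinct degrees. Proposition 4.3 proves case 1.

Finally, an estimate with error less than $L/2$ for every $a$ would decide $\mathcal K$, by comparison with $L/2$. ◀

## 4.5 Illustration by the case study

The model $\Sigma^\pm$ has $q=1$ and $H=\operatorname{diag}(1,\pm1)$. For $\Sigma^-$, Proposition 4.3 applies to $p=(1,1)^T$. Two designed sensors therefore remove the need for all $K$ measurements of Section 3.3.

For $\Sigma^+$, we have $p^*p=|p_1|^2+|p_2|^2$ on the imaginary axis, so no vector is isotropic. Any two sensors leave at least $\lfloor K/6\rfloor$ measurements to be made.

# 5. Covid-19 and genetic toggle switch models

Both models have $\delta=0$ and several symmetries, so they lie outside the one-symmetry argument of [1]. We use the notation and the indistinguishable families found there.

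**SEIAR model.** Here $d=2$, and the family is
$$S'=S+\tau_1+E(1-e^{-\tau_2}),\quad E'=Ee^{-\tau_2},\quad R'=R-\tau_1,\quad \gamma'=\gamma e^{\tau_2}.$$
The covectors of $S,E,R$ are $(1,E(t))$, $(0,-E(t))$ and $(-1,0)$. Two measurements of $S$ suffice, at times when $E$ differs. So do one of $R$ and one of $E\neq0$. No number of measurements of $R$ alone, or of $E$ alone, is enough.

**Toggle switch.** Here $d=6$, and the six constant parameters are coordinates on the family. Put $r=(x_2/W_1)^{n_1}$. The covector of $\log W_1$ involves only $(k_{01},k_1,n_1)$. Up to nonzero constant factors, its components are
$$(1+r)^2/r,\qquad (1+r)/r,\qquad \log r .$$
These functions of $r$ are linearly independent, and the same holds for $W_2$. Hence $d(\{W_1\})=d(\{W_2\})=3$ and $d(\{W_1,W_2\})=0$. A schedule that uses only $W_1$ and $W_2$ suffices exactly when each is measured at least three times.

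# 6. Conclusion

For a given list of measurable quantities, the minimal external information is determined by ranks. For designed sensors, the trade-off is determined by ranks except at exactly $\delta$ sensors. There, no algorithm locates the number of measurements to within a fixed fraction of its possible range.

All the results are local. The constants $m$ and $C$ come from a Diophantine representation of a nonrecursive set, and we have not estimated them. We do not know the least $\delta$ for which the gap occurs. Theorem 4.2 says nothing about sensors whose differential order is bounded in advance.

# Appendix A. Proof of Theorem 4.4

Assume $\mathcal N(m)\le d:=L-1$. We shall find an isotropic vector. All constructions are local, and we shrink finitely many times.

## A.1 Reduction to one free function

Take sensors $\varphi_1,\dots,\varphi_m$ and a chart of hidden dimension at most $d$. Then $\rho=m$.

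We claim that all the $D^k\varphi_i$ are distinct coordinates of the chart. Otherwise some finite set of them is dependent everywhere. Order them by $k$ and then by $i$. After shrinking, one of them is a function of $t$ and the preceding ones. Differentiating this relation bounds the rank in (2.2) by $(m-1)N+O(1)$, a contradiction. Hence $t$, $\xi$ and the $D^k\varphi_i$ are coordinates.

Choose $R'\ge1$ such that $z,\eta,D\xi$ involve only derivatives of $\varphi$ of order less than $R'$. Put $v=D^{R'}\varphi_1$. The vector field $\partial/\partial v$ annihilates $t$ and $\eta$. So at a chosen point it does not annihilate some derivative of $z$.

Replace $\varphi_2,\dots,\varphi_m$ by polynomials in $t$ that match this point to high order. With $y=\varphi_1$ and $X=(\xi,y,\dots,D^{R'-1}y)$, we obtain a *slice*. By this we mean a smooth system
$$\dot X=f(t,X,v),\qquad X\in\mathbb R^{n'},\ v\in\mathbb R,$$
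on an open subset of its own jet space, together with functions $y,z,\eta$ of $(t,X)$ such that:

- **(S1)** for some $R'\ge\max(1,n'-d)$, the functions $y,\dots,D^{R'-1}y$ do not involve $v$, and $\partial D^{R'}y/\partial v$ vanishes nowhere;
- **(S2)** $D\eta_{ik}=F_{ik}$;
- **(S3)** some derivative of some $z_b$ has a nowhere vanishing partial derivative in $v$.

Choose a slice with $n'$ minimal. Then, on every open subset,
$$D\theta=0\ \text{ implies that }\theta\text{ is locally constant.}\tag{A.1}$$
Indeed, such a $\theta$ depends only on $(t,X)$. If it is not locally constant, then $\partial\theta/\partial X\ne0$ somewhere. A level set of $\theta$ is then a slice with $n'-1$ states.

## A.2 The order of a function

Put $b_0=f_v$ and $b_{j+1}=f_Xb_j-Db_j$. After shrinking, $b_0,\dots,b_{r-1}$ are linearly independent and $b_r=\sum_{j<r}\alpha_jb_j$, for some $r\ge1$. Define differential operators by
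$$A_{r-1}=1,\qquad A_{j-1}=D\circ A_j-\alpha_j,\qquad Q_X=\sum_{j=0}^{r-1}b_jA_j,\qquad Q_v=A_{-1}.$$
Substitution gives $D\circ Q_X=f_XQ_X+f_vQ_v$. The operator $Q_v$ is monic of order $r$, and $Q_X$ has order less than $r$.

For any function $\theta$ put
$$Q_\theta=\theta_XQ_X+\sum_i\theta_{v^{(i)}}\,D^i\circ Q_v .$$
Then $Q_\theta$ depends linearly on $d\theta$ at each point, and $Q_{D\theta}=D\circ Q_\theta$. The *order* of $\theta$ is the order of $Q_\theta$. Its *symbol* is the leading coefficient of $Q_\theta$. Applying $D$ raises the order by one and preserves the symbol. By (S1), $y$ has order $r-R'$.

If $Q_\theta=0$, then $\theta$ is a function of $t$ after shrinking. To see this, note that all the derivatives of $\theta$ then depend only on $(t,X)$. If $\theta_X\ne0$, a maximal independent sequence $\theta,\dots,D^{l-1}\theta$ locally solves a closed ODE. That ODE has a nonconstant first integral, contradicting (A.1).

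## A.3 At most $d$ levels are irregular

Let $n_j$ be the largest number of independent functions of order at most $j$, defined on some open subset. For $j\ge r-1$, a maximal family is $X,v,\dots,v^{(j-r)}$, so $n_j=n'+j-r+1$.

Shrink so that each of the finitely many lower levels also has a maximal family defined everywhere. Further shrinking does not change the $n_j$. Every function of order at most $j$ is locally a function of $t$ and any maximal family at level $j$.

Let $j_0\le r-R'$ be the first level with $n_{j_0}\ge1$. By differentiation, there is a function of every order $j>j_0$. Where its symbol is nonzero, it is independent of the functions of lower order. Hence $n_j\ge n_{j-1}+1$ for $j>j_0$.

Call a level $j>j_0$ *regular* if equality holds, and *irregular* otherwise. Levels $j\ge r$ are regular, and
$$\sum_{j_0<j<r}(n_j-n_{j-1}-1)=n'-n_{j_0}-(r-1-j_0)\le n'-R'\le d .$$
**So there are at most $d$ irregular levels.**

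## A.4 A reduced representation of $z$

Consider representations
$$z=U(D)W+z_0(t),\qquad U\in\mathbb R[s]^{m\times\mu},\quad \mu\le m,$$
on open subsets, where each function $W_c$ has $Q_{W_c}\ne0$. Let $M_c$ be its order and $\sigma_c$ its symbol. Such representations exist by A.2, and $\mu\ge1$ by (S3).

Choose one that minimizes $\sum_c(M_c+1)$, and number the $W_c$ so that $M_1$ is largest. No column of $U$ is zero. Shrink so that no $\sigma_c$ vanishes.

The $\sigma_c$ satisfy no linear relation with real coefficients on any open subset. Suppose that $\sum_ca_c\sigma_c=0$. Among the indices with $a_c\ne0$, take $e$ with $M_e$ largest. Replace $W_e$ by $\sum_ca_cD^{M_e-M_c}W_c$. This function has lower order, or is a function of $t$ and can be absorbed in $z_0$. Either way, minimality is contradicted.

It follows that, after shrinking, the Wronskian $\det(D^j\sigma_c)_{0\le j<\mu}$ vanishes nowhere. Otherwise, let $\sigma_1,\dots,\sigma_l$ be the shortest initial segment whose Wronskian is identically zero. Locally,
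$$D^j\sigma_l=\sum_{c<l}a_cD^j\sigma_c\qquad(j<l).$$
Differentiation gives $Da_c=0$. By (A.1) the $a_c$ are constants, which is impossible.

Let $p$ be the first column of $U$. **We claim that $p$ is isotropic.** Suppose instead that $p^*H_ip\ne0$. Fix this $i$, and put
$$G=U^*H_iU,\qquad Q=(Q_{W_1},\dots,Q_{W_\mu})^T,\qquad B_k=Q^*D^{2k}G(D)\,Q .$$
Here $Q^*$ is the formal adjoint, so $B_k$ is self-adjoint. Shrink so that each $B_k$ with $k\le K$ is zero or has a nowhere vanishing leading coefficient. Put
$$\omega=\max_{c,e}\,(M_c+\deg G_{ce}+M_e).$$
Since $G_{11}\ne0$, we have $\omega\ge2M_1$.

## A.5 The operators $B_k$ have many different orders

**Lemma A.1.** We have $\operatorname{ord}B_k\le\omega+2k$. Among any $m$ distinct values of $k$, at least one has $\operatorname{ord}B_k>\omega+2k-m$.

*Proof.* The upper bound is immediate. Let $g_{ce}$ be the coefficient of $s^{\omega-M_c-M_e}$ in $G_{ce}$. The real matrix $g$ is nonzero. Write
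$$Q_{W_c}^*G_{ce}(D)=\sum_l\alpha_{cel}\,D^{\omega-M_e-l},\qquad Q_{W_e}=\sum_{l'}\beta_{el'}\,D^{M_e-l'} .$$
Then $\alpha_{ce0}=(-1)^{M_c}g_{ce}\sigma_c$ and $\beta_{e0}=\sigma_e$. By Leibniz' rule, the coefficient of $D^{\omega+2k-J}$ in $B_k$ is
$$\sum_{c,e}\ \sum_{l+l'+j=J}\binom{\omega-M_e-l+2k}{j}\,\alpha_{cel}\,D^j\beta_{el'} .$$
This is a polynomial in $k$ of degree at most $J$. Its coefficient of $k^J$ is
$$\frac{2^J}{J!}\sum_e\Big(\sum_c(-1)^{M_c}g_{ce}\sigma_c\Big)D^J\sigma_e .$$

If the second claim fails, the polynomials with $J<m$ have $m$ roots, and so vanish identically. Since the Wronskian is nonzero, $\sum_c(-1)^{M_c}g_{ce}\sigma_c=0$ for each $e$. Hence $g=0$, a contradiction. ◀

## A.6 Each large order gives an irregular level

By A.3, there is a regular level $j_1$ with $M_1<j_1\le M_1+L$.

**Lemma A.2.** If $k\le K$ and $\operatorname{ord}B_k>2j_1$, then $\tfrac12\operatorname{ord}B_k-1$ is an irregular level.

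*Proof.* **A subsystem.** Let $Y$ be a maximal family at level $j_1-1$, and let $u=D^{j_1-M_1}W_1$. By regularity, $(Y,u)$ is a maximal family at level $j_1$. So, locally,
$$DY=\bar f(t,Y,u),\qquad W=W(t,Y).$$
The functions $Y,u,\dot u,\dots$ are independent, and $F=F_{ik}$ is a function of them and of $t$. We call such functions *functions of the subsystem*.

Suppose such a function is affine in its highest argument $u^{(l)}$, where $l\ge1$. We can remove that argument by subtracting $D\gamma$, where $\gamma$ is a primitive of its coefficient with respect to $u^{(l-1)}$. Repeating this, we obtain
$$F=D\Gamma+\tilde F(t,Y,u,\dots,u^{(l)}),$$
with $\Gamma$ a function of the subsystem. After shrinking, either $l=0$ or $\partial^2\tilde F/\partial(u^{(l)})^2$ vanishes nowhere.

**The second variation.** Fix a trajectory of the slice on a short compact interval $I$. Take a smooth $\psi$ supported in the interior of $I$, and let $\|\psi\|$ be its Sobolev norm of order $j_1$. Drive the subsystem by $u_\varepsilon=u+\varepsilon Q_u\psi$, keeping the initial value of $Y$. All derivatives in $\varepsilon$ below are taken at $0$.

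We have $\partial_\varepsilon Y=Q_Y\psi$, because both sides solve the variational equation with zero initial value. So the first variation of any function $\theta$ of the subsystem is $Q_\theta\psi$. It vanishes near the ends of $I$.

The second variation $\partial_\varepsilon^2Y$ solves a linear equation whose forcing term is quadratic in $Q_Y\psi$ and $Q_u\psi$. These operators have order at most $j_1$, so
$$\sup_I|\partial_\varepsilon^2Y|=O(\|\psi\|^2).$$
Consequently, $\partial^2_\varepsilon W$ is $O(\|\psi\|^2)$ in $L^1(I)$. Also, at the ends of $I$, the second variation of any function of the subsystem is $O(\|\psi\|^2)$.

We compute $\partial_\varepsilon^2\int_IF$ in two ways. First use (4.1) and $z=U(D)W+z_0$. The terms containing two first variations give $2(-1)^k\int\psi B_k\psi$. The other terms are linear in the derivatives of $\partial^2_\varepsilon W$, and integration by parts bounds them by $O(\|\psi\|^2)$. Then use $F=D\Gamma+\tilde F$. Comparing the two results,
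$$2(-1)^k\int_I\psi\,B_k\psi=\int_I\operatorname{Hess}\tilde F\,\big[Q_Y\psi,\,Q_u\psi,\dots,D^lQ_u\psi\big]+O(\|\psi\|^2).$$

Take $\psi=\psi_0(t)\cos\Omega t$ and let $\Omega\to\infty$. The order of $B_k$ is even, by self-adjointness, and the left side grows exactly like $\Omega^{\operatorname{ord}B_k}$. The right side is $O(\Omega^{2j_1})$ if $l=0$. It grows exactly like $\Omega^{2(j_1+l)}$ if $l\ge1$. Hence $l\ge1$ and $\operatorname{ord}B_k=2e$, where $e=j_1+l$.

**The level $e-1$.** Put $\tilde\eta=\eta_{ik}-\Gamma$. By (S2), $D\tilde\eta=\tilde F$, so $\tilde\eta$ has order at most $e-1$.

Suppose that $e-1$ is regular. Let $Z$ be a maximal family at level $e-2$. Then $(Z,u^{(l-1)})$ is a maximal family at level $e-1$. Therefore $\tilde\eta$, $DZ$, and all the arguments of $\tilde F$ except $u^{(l)}$ are functions of $(t,Z,u^{(l-1)})$. By the chain rule, $\tilde F=D\tilde\eta$ is affine in the remaining independent variable $u^{(l)}$. This contradicts the choice of $\tilde F$. ◀

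## A.7 End of the proof

For $b=0,\dots,L-1$, put $k_b=L+m+2mb$. The $m$ consecutive integers starting at $k_b$ are all at most $3mL\le K$. By Lemma A.1, one of them satisfies
$$\omega+2k_b-m<\operatorname{ord}B_k\le\omega+2k_b+2m-2 .$$
These $L$ ranges are disjoint. They all lie above $2M_1+2L\ge2j_1$.

Lemma A.2 now gives $L=d+1$ distinct irregular levels, contradicting A.3. Hence $p$ is isotropic. ◀

# Appendix B. Proof of Proposition 4.5

By the Davis–Putnam–Robinson–Matiyasevich theorem [22], there is an integer polynomial $P(a,\nu_1,\dots,\nu_l)$ for which
$$\mathcal K=\{a\in\mathbb N:\ P(a,\nu)=0\text{ for some odd integers }\nu_j\}$$
is not recursive. The restriction to odd integers is obtained by substituting $(\nu_j-1)/2$ for the unknowns and clearing denominators.

## B.1 Encoding the odd integers

**Lemma B.1.** Let $A,B,C\in\mathbb R(\tau)$ satisfy
$$\tau A^2+(1-\tau)B^2=1,\qquad \tau A^2+(2-\tau)C^2=2.\tag{B.1}$$
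Then $A$ has no pole in $[0,1]$, and $A(0)$ is an odd integer. Every odd integer occurs.

*Proof.* On $(0,1)$ we have $\tau A^2\le1$. This excludes poles in $[0,1]$. It follows that $B(0)^2=C(0)^2=1$. After changing signs, we may assume $B(0)=C(0)=1$.

The curve $X^2+Y^2=1$, $X^2+2Z^2=2$ has a smooth projective closure of genus one, with holomorphic differential $\varpi=dX/(YZ)$. By (B.1),
$$\Phi(X,Y,Z)=\big(XA(X^2),\ YB(X^2),\ ZC(X^2)\big)$$
extends to a real morphism of this curve to itself. So $\Phi^*\varpi$ is a constant multiple of $\varpi$. Evaluation at the fixed point $(0,1,1)$ shows that the constant is $A(0)$.

The map $\Phi$ preserves the real oval $Z>0$, which $(X,Y)$ identifies with the unit circle. Integrating $\varpi$ over this oval shows that $A(0)$ is the degree of $\Phi$ on it. The degree is odd, because $\Phi$ commutes with the antipodal map.

Conversely, use the Jacobi functions with squared modulus $1/2$. For odd $\nu$, the quotients
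$$\frac{\operatorname{sn}\nu u}{\operatorname{sn}u},\qquad\frac{\operatorname{cn}\nu u}{\operatorname{cn}u},\qquad\frac{\operatorname{dn}\nu u}{\operatorname{dn}u}$$
are even, are real on the real axis, and have the periods of $\operatorname{sn}^2u$. They are therefore real rational functions of $\tau=\operatorname{sn}^2u$. They solve (B.1) with $A(0)=\nu$. ◀

## B.2 Encoding the equation

Take $l$ copies $(A_j,B_j,C_j)$ of (B.1), and add
$$\Theta^2+\tau V^2=1,\tag{B.2}$$
$$4\Theta^2P(a,A)^2+T_1^2+\tau(1-\tau)T_2^2=1.\tag{B.3}$$

**Lemma B.2.** This system has a solution in $\mathbb R(\tau)$ if and only if $a\in\mathcal K$.

*Proof.* In a solution, (B.2) shows that $V$ is finite at $0$, so $\Theta(0)^2=1$. Letting $\tau\downarrow0$ in (B.3) gives $|P(a,A(0))|\le1/2$. This number is an integer, so it is zero.

Conversely, let $a\in\mathcal K$. Choose the $A_j$ with $P(a,A(0))=0$. Then $|P(a,A(\tau))|\le c\tau$ on $[0,1]$, for some $c$. For an integer $N\ge4c$, put
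$$\kappa=\Big(\frac{1-\sqrt\tau}{1+\sqrt\tau}\Big)^N,\qquad \Theta=\frac{2\kappa}{1+\kappa^2},\qquad V=\frac{1-\kappa^2}{(1+\kappa^2)\sqrt\tau}.$$
Both $\Theta$ and $V$ are invariant under $\sqrt\tau\mapsto-\sqrt\tau$, so they lie in $\mathbb R(\tau)$. They satisfy (B.2). On $[0,1]$,
$$|2\Theta P(a,A)|\le4c\,\tau(1-\tau)^N\le4c/N\le1 .$$
By the Markov–Lukács theorem [23], every rational function that is nonnegative on $[0,1]$ has the form $T_1^2+\tau(1-\tau)T_2^2$ with $T_1,T_2\in\mathbb R(\tau)$. This solves (B.3). ◀

## B.3 Passing to quadratic forms

Homogenize (B.1) and (B.2) with a variable $x_0$, and let $x$ be the vector of their variables. If $x_0=0$, positivity on $(0,1)$ forces $x=0$.

Let $e=1+\deg_\nu P$. Introduce a variable $Z_\alpha$ for each monomial $x^\alpha$ of degree $e$, with $Z_1$ corresponding to $x_0^e$. The homogenization of $\Theta P(a,A)$ is a linear form $\Lambda(Z)$. Impose the following homogeneous quadratic equations on $(Z,T_1,T_2)$:

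- $Z_\alpha Z_\beta=Z_{\alpha'}Z_{\beta'}$ whenever $\alpha+\beta=\alpha'+\beta'$;
- each homogenized equation, multiplied by each monomial of degree $2e-2$ and written as a quadratic form in $Z$;
- $4\Lambda(Z)^2+T_1^2+\tau(1-\tau)T_2^2=Z_1^2$.

In a nonzero solution over $\mathbb R(\tau)$ we have $Z\ne0$, by the last equation and positivity. The first group of equations defines the Veronese embedding, so $Z$ is proportional to the vector of monomials of some $x\ne0$. The second group gives $x_0\ne0$, and hence $Z_1\ne0$. Normalizing yields a solution of the system in Lemma B.2.

Conversely, a solution of that system gives a nonzero solution of the quadratic equations. These therefore have a nonzero solution exactly when $a\in\mathcal K$.

Finally, set $\tau=s^2/(s^2-1)$, so that $\mathbb R(\tau)=\mathbb R(s^2)$. After clearing denominators, the quadratic forms are given by symmetric matrices $H$ over $\mathbb Z[a,s^2]$. Adjoin the matrices $s(E_{bc}-E_{cb})$ for all $b<c$. All these matrices satisfy $H^*=H$.

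The adjoined matrices impose $p_b(-s)p_c(s)=p_c(-s)p_b(s)$. This says exactly that $p=\gamma(s)\bar p$, with $\gamma\in\mathbb R(s)$ and $\bar p$ a vector over $\mathbb R(s^2)$. For such a vector and each symmetric $H$,
$$p^*Hp=\gamma(-s)\gamma(s)\,\bar p^{\,T}H\bar p .$$
Thus isotropic vectors correspond, up to scalar factors, to nonzero solutions of the quadratic equations. They exist exactly when $a\in\mathcal K$, and their first entry is nonzero. ◀
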